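\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{{\it Remark}}[section]
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Exact Randomized Variance Stabilization, up to Reflection,\\ and Its Minimal Cost in Quadratic Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformed small area models treat a variance stabilized sample mean as a parameter plus an error of known distribution. We show that randomization can turn this approximation into an identity at vanishing cost. Consider $n$ independent and identically distributed binomial, Poisson, negative binomial or hyperbolic secant observations, with $n$ above an absolute constant. We construct a statistic distributed, at every value of the mean, as the classical transform of an affinely shifted mean plus a fixed error, the sum being reflected at the ends of the range of the transform. Its efficiency is $1-O(n^{-1/3})$ on compact intervals of means. No model of this kind has a loss of smaller order on an interval, in any natural exponential family other than the normal and the gamma. For the three count families, the best efficiency on the unshifted classical scale tends to $1/2$, and only a draw from the Jeffreys posterior attains it. Exactly normal errors are impossible for binomial data, and cost at least half of the sample for Poisson data.
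\end{abstract}

{\it Keywords:} Fay--Herriot model, Jeffreys prior, Location family, NEF-QVF, Randomization.

\section{Introduction}

The area level model of Fay and Herriot \cite{FH} needs sampling errors whose distribution is known and free of the area means. Proportions and counts do not have such errors. The usual remedy is to apply a variance stabilizing transformation $g$ to the direct estimator $\bar y_i$ and to assume
\begin{equation}\label{fh}
g(\bar y_i)=\theta_i+e_i,\qquad \theta_i=x_i'\beta+u_i\qquad(i=1,\dots,m),
\end{equation}
with independent $e_i\sim N(0,D_i)$ and $u_i\sim N(0,A)$, the $D_i$ being known.

Hirose, Ghosh and Oka \cite{HGO} pointed out that $\theta_i$ in \eqref{fh} is not the transform of the area mean $\mu_i$. For the natural exponential families with quadratic variance function (NEF-QVF) of Morris \cite{Mo}, they showed that it is approximately the transform of an affinely shifted mean, and they corrected the back transformation accordingly. Affine corrections of the data go back to Anscombe \cite{An}, and Brown, Cai and Zhou \cite{BCZ} proved that they remove the leading bias precisely in the NEF-QVF case. These corrections improve individual moments. The first equation of \eqref{fh} remains an approximation; see Efron \cite{Ef} on its accuracy.

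We ask whether such a sampling equation can be made exactly true, and how much information must be given up. Lindley \cite{Li} and Ferguson \cite{Fe} showed that the normal and the gamma are the only one-parameter exponential families that a one-to-one transformation turns into a location family. Randomized transformations give more freedom. They have been used to approximate count models by normal ones in total variation \cite{Ca,RS}. Lou, Bresler and Pananjady \cite{LBP} construct approximate and some exact reductions from Laplace, Erlang and uniform location models, and note how few exact reductions are known. Like them, we begin with a signed kernel. Our problem is to choose the target so that this kernel is nonnegative at every sample point while losing almost no information.

Our main result solves this problem for the four remaining NEF-QVF families, for equally weighted samples of sufficiently large size $n$. A known error is added to the transform of an affinely shifted mean, and the sum is reflected into the range of $g$. The resulting model holds with no remainder at every parameter value, and its loss of efficiency on compact intervals is $O(n^{-1/3})$. We prove a matching lower bound for every natural exponential family except the normal and the gamma, which gives a quantitative form of the Lindley--Ferguson theorem. The shift has the same form as that of \cite{HGO}, but here it decides first order efficiency: for count data, exactness on the unshifted scale costs asymptotically half of the sample.

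Section 2 defines exact models and identifies the obstructions to them. Section 3 solves the problem without a shift. Section 4 gives the efficient construction and the lower bound, which are proved in the appendices. Section 5 returns to small areas, and Section 6 contains final remarks.

\section{Exact Transformed Models}

We first consider one area. Let $X=n\bar y$ be the sum of $n$ independent observations from a natural exponential family on the real line, with cumulant function $\kappa(\eta)$, mean $\mu=\kappa'(\eta)$ and variance $V(\mu)=\kappa''(\eta)$. Here $\eta$ ranges over the interior of the natural parameter space. The classical transformation satisfies $g'=V^{-1/2}$. Up to affine maps, the NEF-QVF families other than the normal and the gamma are as follows. Shape parameters are absorbed into $n$, which need not be an integer in the last three cases.
\begin{center}
\begin{tabular}{lllll}
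\hline
Family&$V(\mu)$&$g(\mu)$&$h(x)$&$[x]$\\ \hline
Binomial (B)&$\mu(1-\mu)$&$\arccos(1-2\mu)$&$\sin^2(x/2)$&$\mathrm{dist}(x,2\pi\mathbb Z)$\\
Poisson (P)&$\mu$&$2\sqrt\mu$&$x^2/4$&$|x|$\\
Negative binomial (NB)&$\mu(1+\mu)$&$\arcosh(1+2\mu)$&$\sinh^2(x/2)$&$|x|$\\
Hyperbolic secant (H)&$1+\mu^2$&$\arsinh\mu$&$\sinh x$&$x$\\ \hline
\end{tabular}
\end{center}
The back transformation $h$ is defined on the whole line. The {\it fold} $[x]=g(h(x))$ reflects $x$ into the range of $g$, and $h([x])=h(x)$. Each of these families is given its own fold unless stated otherwise. We call $t$ {\it admissible} if $\cos t[x]=\cos tx$ for all $x$. Thus $t$ must be an integer for the periodic fold, and is arbitrary otherwise.

Let $Z$ be a randomized statistic, that is, a variable whose conditional law given $X$ is free of $\mu$. We say that $Z$ follows an {\it exact model} on an interval $I$ if
\begin{equation}\label{exact}
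Z\overset{d}{=}[\theta(\mu)+e]\qquad\text{under } P_\mu,\text{ for every }\mu\in I.
\end{equation}
The {\it scale} $\theta$ is a nonconstant continuously differentiable function from $I$ into the range of the fold. The {\it error} $e$ has a law free of $\mu$, with $Ee^2<\infty$. In the original units, \eqref{exact} says $h(Z)\overset{d}{=}h(\theta+e)$, which is the back transformed sampling equation of \eqref{fh}. The {\it efficiency} is the ratio of the Cram\'er--Rao bound for $\theta(\mu)$ to the mean square of the error:
$$\eff(\mu)=\frac{V(\mu)\theta'(\mu)^2}{n\,Ee^2}.$$

For counts, randomization is needed, since the right side of \eqref{exact} cannot stay in a fixed countable set as $\theta$ varies. The next theorem gives the other obstructions.

\begin{theorem}\label{th1}
Fix $n$ and a nondegenerate interval $I$ of means.
\begin{description}
\item[(i)] In cases B and P, there is no exact model on $I$ if the fold is replaced by the identity.
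\item[(ii)] In case P, an exact model with symmetric error has $\theta(\mu)=\alpha g(\mu+b)$ for some $\alpha>0$ and real $b$.
\item[(iii)] In case B, no exact model has error $N(0,D)$. In case P, with $\alpha$ normalized to one, such a model exists if and only if $b\ge0$ and $D\ge2/n$. Its efficiency is at most $1/2$.
\end{description}
\end{theorem}

\begin{proof}
Let $|\varphi|\le1$. In case B, $E_\mu\varphi(Z)$ is a polynomial in $\mu$ of degree at most $n$. In case P it is entire, and
\begin{equation}\label{type}
|e^{n\mu}E_\mu\varphi(Z)|\le e^{n|\mu|}.
\end{equation}

\noindent{\bf (i)} For small $t$ we have $Ee^{ite}\ne0$, so $e^{\pm it\theta(\mu)}$ extend to entire functions with product one. In case B they are polynomials, hence constant. In case P they are zero-free and of exponential type, hence equal to $e^{\pm i(\alpha\mu+\alpha')}$ with $\alpha$ real. Now \eqref{type} gives $|n+i\alpha|\le n$, so $\alpha=0$. In both cases $\theta$ would be constant.

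\noindent{\bf (ii)} Choose $t_1>0$ such that $E\cos te\ge1/2$ for $|t|\le t_1$. The entire function $F_t=E_\mu\cos tZ/E\cos te$ equals $\cos t\theta$ on $I$. Hence $\theta$ continues analytically along every path avoiding the discrete set $\{F_{t_1}=\pm1\}$, and the identities $\cos t\theta=F_t$ persist. They determine $\theta^2$, which is therefore single valued.

From $\sinh(t_1|\im\theta|)\le|F_{t_1}|$ and \eqref{type}, we get $\re\theta^2\ge-C(1+|\mu|)^2$. So the singularities of $\theta^2$ are removable, and $\theta^2$ is a polynomial of degree at most two. If its degree were two, one branch would satisfy $\theta=\gamma\mu+O(1)$ at infinity with $|n+it_1\gamma|>n$. Since $|e^{it_1\theta}|\le2|F_{t_1}|+1$, this contradicts \eqref{type} along a suitable ray. Thus $\theta^2$ is affine. Its slope is positive because $F_{t_1}$ is bounded on $(0,\infty)$.

\noindent{\bf (iii)} In case B, $\cos t\theta$ would be a polynomial of degree at most $n$ for every positive integer $t$. But it is a polynomial of degree $t$ in the nonconstant polynomial $\cos\theta$.

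In case P, $e^{n\mu}$ times the density of $|\theta+e|$ is
$$q(z,\mu)=\sqrt{\frac{2}{\pi D}}\exp\Big\{n\mu-\frac{z^2+4(\mu+b)}{2D}\Big\}\cosh\frac{2z\sqrt{\mu+b}}{D}.$$
This is entire in $\mu$ and has integral $e^{n\mu}$ over $z\ge0$. Exactness means that its coefficient of $(n\mu)^k/k!$ is the density of $Z$ given $X=k$. So the model exists precisely when all the coefficients are nonnegative. Taking $z=0$ gives $D\ge2/n$, and taking $\mu=0$ gives $b\ge0$. These conditions clearly suffice. Finally, $\eff(\mu)=\mu/\{nD(\mu+b)\}$.
\end{proof}

\section{Exact Stabilization without a Shift}

We now require $\theta=g$, so that no correction is needed in passing from $\theta$ to $\mu$. Let $e_0$ have density proportional to $P_{h(x)}(X=0)$. In cases B, P and NB respectively, this function is
$$\cos^{2n}(x/2)\quad(|x|<\pi),\qquad e^{-nx^2/4},\qquad \cosh^{-2n}(x/2).$$
In each case $nEe_0^2\to2$ as $n\to\infty$. In case P, $e_0\sim N(0,2/n)$.

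\begin{theorem}\label{th2}
Consider case B, P or NB, with any $n$.
\begin{description}
\item[(i)] Let $\mu^*$ be drawn from the posterior under the Jeffreys prior $V(\mu)^{-1/2}d\mu$. Then $g(\mu^*)\overset{d}{=}[g(\mu)+e_0]$ for every $\mu$.
\item[(ii)] If $Z$ follows an exact model with scale $g$ on some nondegenerate interval, then $|e|$ is stochastically at least as large as $|e_0|$. In particular $Ee^2\ge Ee_0^2$, with equality only if $Z$ and $g(\mu^*)$ have the same conditional law given $X$.
\end{description}
\end{theorem}

\begin{proof}
\noindent{\bf (i)} Write $p_k(x)=P_{h(x)}(X=k)$ and $\theta=g(\mu)$. The prior is uniform on the scale $g$, so $g(\mu^*)$ has density $\sum_kp_k(\theta)p_k(z)/\int p_k$. Evaluate the beta or gamma integral $\int p_k$ and apply the duplication formula. Up to a constant, the density becomes $p_0(\theta)p_0(z)$ multiplied, in the three cases, by
$$\sum_k\binom{2n}{2k}\Big(\tan\frac\theta2\tan\frac z2\Big)^{2k},\qquad
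\sum_k\frac{(n\theta z/2)^{2k}}{(2k)!},\qquad
\sum_k\binom{-2n}{2k}\Big(\tanh\frac\theta2\tanh\frac z2\Big)^{2k}.$$
These are the even parts of binomial and exponential series. By the addition formulas, the product equals $\{p_0(z-\theta)+p_0(z+\theta)\}/2$, which is proportional to the density of $[\theta+e_0]$.

\noindent{\bf (ii)} For admissible $t$, the identity $E_{h(x)}\cos tZ=E\cos t(x+e)$ extends by analyticity to all real $x$. Cosine transforms determine laws on the range of the fold, so the model is exact for every $\mu$. The left side is even in $x$, so $E\sin te=0$. Thus $e$ is symmetric, modulo $2\pi$ in case B.

Let $U$ be uniform on $(-1,1)$ and independent of $e$, and let $0<z<\pi$. The density of $[e+zU]$ at $x$ is
$$z^{-1}P([x+e]\le z)=z^{-1}\sum_kP(Z\le z\mid X=k)\,p_k(x).$$
Each ratio $p_k/p_0$ is nondecreasing on the range of $g$. Hence $[e+zU]$ dominates $|e_0|$ in likelihood ratio order, and therefore stochastically. Let $z\to0$ and use $|e|\ge[e]$. Equality of second moments forces $e\overset{d}{=}e_0$, and completeness of $X$ then determines the conditional law of $Z$.
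\end{proof}

\begin{remark}
The identities behind (i) are classical. In case P it is the Poisson mixture representation of the noncentral chi-square law, which, like its negative binomial analogue, goes back to Fisher \cite{Fi}. In case B it is the relation between Bernstein--Durrmeyer operators and de la Vall\'ee Poussin means \cite{BX}. Our contribution here is the optimality in (ii). It applies even if exactness is required only on a short interval on which the expected count is large.
\end{remark}

\section{Efficient Exact Stabilization}

Theorems \ref{th1} and \ref{th2} suggest shifting the mean and perturbing the normal error. For $c>0$, define $\theta_c(\mu)$ in cases B, P and NB respectively by
$$\arccos\frac{1-2\mu}{\sqrt{1+4c/n}},\qquad 2\sqrt{\mu+c/n},\qquad \arcosh\frac{1+2\mu}{\sqrt{1-4c/n}}\quad(c<n/4).$$
Then $\theta_c'=(V+c/n)^{-1/2}$. Each of these scales has the form $g(\mu+dV'(\mu))$, with $d\sim c/n$ when $c/n\to0$. The scale of \cite{HGO} has the same form, with $d=-1/(4n)$. In case H we simply put $\theta_c=g$.

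Let $N$ be standard normal, and let $T$ be independent of $N$ with the Jackson density
$$j(x)=\frac{96}{\pi}\,\frac{\sin^4(x/4)}{x^4}.$$
Its variance is $12$, and its characteristic function $\hat\jmath$ vanishes outside $(-1,1)$.

\begin{theorem}\label{th3}
There are absolute constants $K$ and $c_0$ with the following property. Let $c_0\le c\le n^{2/3}$, $\epsilon=Kc^{-1/2}$ and
$$e=n^{-1/2}\big(\sqrt{1+\epsilon}\,N+\sqrt\epsilon\,T\big).$$
In each of the cases B, P, NB and H, there is a randomized statistic $Z$ such that $Z\overset{d}{=}[\theta_c(\mu)+e]$ for every $\mu$. Its efficiency satisfies
$$\eff(\mu)\ge(1+13\epsilon)^{-1}\Big(1+\frac{c}{nV(\mu)}\Big)^{-1}.$$
\end{theorem}

The transformation is explicit. Suppose that we observe $\bar y=a=\kappa'(\eta)$. Let $U=(-\pi,\pi)$ for counts and $U=\mathbb R$ in case H. Using principal branches, put
\begin{equation}\label{va}
v_a(t)=\frac{\int_U\exp\{it\theta_c(\kappa'(\eta+iu))\}\,E_ae^{iu(X-na)}\,du}{\int_UE_ae^{iu(X-na)}\,du}.
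\end{equation}
If $a$ is an endpoint of the mean domain, put $v_a(t)=e^{it\theta_c(a)}$. Draw $W$ with characteristic function $v_a(t)Ee^{ite}$, understood as zero for $|t|\ge\sqrt{n/\epsilon}$, and set $Z=[W]$. The main work, done in Appendix A, is to prove that this product is a characteristic function for every $a$.

The choice $c=n^{2/3}$ gives a loss of order $n^{-1/3}$. The next theorem shows that no other scale, error or randomization improves this order.

\begin{theorem}\label{th4}
Consider a natural exponential family that is not an affine image of a normal or gamma family. Let $I$ be a nondegenerate compact interval of means. There are $\gamma>0$ and $n_0$ such that, for $n\ge n_0$, every exact model on $I$, with any of the three folds, satisfies
$$\min_{\mu\in I}\eff(\mu)\le1-\gamma n^{-1/3}.$$
\end{theorem}

\noindent The proof is given in Appendix B. The two exceptions are necessary, since $\bar y$ and $\log\bar y$ give exact models with efficiency $1$ and $1-O(n^{-1})$ there. Combining the two theorems gives the following.

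\begin{coro}
In cases B, P, NB and H, fix a nondegenerate compact interval $I$ of means. The infimum of $\max_I(1-\eff)$ over all exact models on $I$ is of exact order $n^{-1/3}$ as $n\to\infty$. This order is attained by a model that is exact for every $\mu$ and does not depend on $I$.
\end{coro}

\section{Small Area Models and Confidence Intervals}

Suppose that $m$ areas are sampled independently given their means, with sample sizes $n_i$. Apply Theorem \ref{th2}(i) or Theorem \ref{th3} in each area, with independent randomizations. Write $Z_i$, $\theta^{(i)}$ and $e_i$ for the resulting statistic, scale and error.

\begin{coro}
For every $m$ and every joint distribution of the means, the following hold.
\begin{description}
\item[(i)] The array $(Z_i,\mu_i)_{i\le m}$ has the law of $([\theta^{(i)}(\mu_i)+e_i],\mu_i)_{i\le m}$, where the $e_i$ are independent of each other and of the means.
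\item[(ii)] The intervals $\{\mu:|Z_i-\theta^{(i)}(\mu)|\le q_i\}$ cover all the $\mu_i$ with probability at least $\prod_iP(|e_i|\le q_i)$.
\item[(iii)] In case P, use Theorem \ref{th2}(i) and suppose that $\mu_i=h(x_i'\beta+u_i)$ with $u_i$ as in \eqref{fh}. Then $(h(Z_i),\mu_i)_{i\le m}$ has the law of $(h(\theta_i+e_i),h(\theta_i))_{i\le m}$ under the normal model \eqref{fh} with $D_i=2/n_i$.
\end{description}
\end{coro}

\begin{proof}
Part (i) follows by conditioning on the means. For (ii), the fold is $1$-Lipschitz and fixes $\theta^{(i)}(\mu_i)$. For (iii), symmetry of $e_i$ gives $h(|x|+e_i)\overset{d}{=}h(x+e_i)$ for each $x$.
\end{proof}

Thus the back transformed Fay--Herriot model is literally true for randomized Poisson counts of any size, provided that $D_i$ is twice its customary value. By Theorem \ref{th1}(iii), no smaller value is possible.

\section{Final Remarks}

We have determined the order of the cost of an exact sampling equation in the NEF-QVF families. For binomial and Poisson data, an efficient exact model needs randomization, reflection, a change of the classical scale and a nonnormal error.

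The results assume independent, identically distributed and equally weighted observations within an area. They do not cover a secondary user who has only an unequally weighted mean. The constants in Theorem \ref{th3} have not been optimized, and we make no claim about the sample size at which it improves on Theorem \ref{th2}. We leave open the best constant in the $n^{-1/3}$ law and the existence of efficient exact models for nonquadratic variance functions.

\appendix
\def\thesection{Appendix \Alph{section}}

\section{Proof of Theorem \ref{th3}}

In this appendix $C$ and the constants in $O(\cdot)$ are absolute, and $\theta=\theta_c$. Since $n\ge c_0^{3/2}$, we may assume that $n$ is large and $1\le c\le n/9$. We first show that the factor $\hat\jmath$ turns a nearly Gaussian function into a characteristic function.

\begin{lemma}\label{pos}
There is an absolute $\delta>0$ with the following property. Let $B\ge1$, and let $\psi$ be holomorphic on $|u|\le3$, with $\psi(0)=0$, $\psi(-\bar u)=\overline{\psi(u)}$ and $|\psi''+B|\le\delta B$. Then $\hat\jmath e^\psi$, extended by zero outside $[-1,1]$, is a characteristic function.
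\end{lemma}

\begin{proof}
The number $\psi'(0)$ is purely imaginary and represents a translation, so assume that it is zero. Put $\lambda^2=-\psi''(0)\ge1/2$ and $v=\lambda u$, and write $\psi=-v^2/2+r$. For complex $|v|\le5\lambda/2$, Cauchy's estimates give
$$r=\frac{c_3v^3}{\lambda}+\frac{c_4v^4}{\lambda^2}+O\Big(\frac{\delta|v|^5}{\lambda^3}\Big),\qquad c_3,c_4=O(\delta),\qquad |r|\le\frac{C\delta|v|^3}{\lambda}\le C\delta|v|^2.$$
Hence $e^r=1+P(v)+R(v)$, where
$$P(v)=\frac{c_3v^3}{\lambda}+\frac{c_4v^4+c_3^2v^6/2}{\lambda^2},\qquad |R(v)|\le C\delta\lambda^{-3}(1+|v|)^9e^{C\delta|v|^2}.$$
Fix a smooth even function $\xi$ equal to one on $[-1,1]$ and zero outside $[-2,2]$. On the real line,
\begin{equation}\label{split}
\hat\jmath(u)e^{\psi(u)}=\hat\jmath(u)\big\{e^{-v^2/2}(1+P(v))+\xi(v/\lambda)e^{-v^2/2}R(v)\big\}.
\end{equation}

By Cauchy's estimates on discs of radius $1/4$, the second term in braces and its first four derivatives in $v$ are $O(\delta\lambda^{-3}e^{-v^2/4})$. It is therefore the Fourier transform, in $v$, of a real function bounded by $C\delta\lambda^{-3}(1+|x|)^{-4}$. The first term is the transform of $\phi(x)(1+Q(x))$. Here $\phi$ is the standard normal density, and $Q$ is a real polynomial of degree at most six with coefficients $O(\delta/\lambda)$.

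Use $1+Q\ge1/2-4|Q|^3$ and return to the variable $u$. The expression in braces is then the transform of a real integrable function $w$ with
$$w(x)\ge\tfrac12\phi_\lambda(x)-C\delta(\lambda+|x|)^{-4},$$
where $\phi_\lambda$ is the $N(0,\lambda^2)$ density.

We have $\{j*(\lambda+|\cdot|)^{-4}\}(x)\le C(\lambda+|x|)^{-4}$. This is immediate for $|x|\le\lambda$. Otherwise, split the integral according to whether the argument of $j$ exceeds $|x|/2$ in modulus. Also,
$$(j*\phi_\lambda)(x)\ge\frac1{C\lambda}\int_{|y-x|\le20\lambda}j(y)\,dy\ge C^{-1}(\lambda+|x|)^{-4},$$
because $\sin^4(y/4)$ has average bounded below on that interval. Thus $j*w\ge0$ for small $\delta$. Its Fourier transform is \eqref{split}, which equals one at zero.
\end{proof}

Now fix a possible value $a=\kappa'(\eta)$ of $\bar y$ inside the mean domain. Let $b=1$ in cases B and P, $b=1+a$ in case NB, and $b=\sqrt{1+a^2}$ in case H. Put
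$$\sigma^2=nV(a)/b^2,\qquad\tau^2=\sigma^2+c,\qquad\omega^2=V(a)\theta'(a)^2\le1.$$
We have $\sigma^2\ge1/2$, since $na$ is an integer for counts and $\sigma^2=n$ in case H. Substitute $u=x/b$ in \eqref{va}, so that $x$ ranges over $\mathcal U=bU$, and define
$$\mu(x)=\kappa'(\eta+iu),\qquad\chi(x)=E_ae^{iu(X-na)},\qquad\Theta(x)=\sqrt n\{\theta(\mu(x))-\theta(a)\}.$$
Then $\Theta'(0)=i\sigma\omega$. Write $\Lambda=-\log|\chi|$ and $\langle F\rangle=\int_{\mathcal U}F\chi/\int_{\mathcal U}\chi$. We distinguish two ranges.
\begin{description}
\item[Range 1:] B, P, and NB with $a\le1$. Here $b\le2$ and $1-\omega^2=c/(nV(a)+c)\ge c/(4\tau^2)$.
\item[Range 2:] NB with $a>1$, and H. Here $n/2\le\sigma^2\le\tau^2\le2n$.
\end{description}

\begin{lemma}\label{bounds}
\begin{description}
\item[(a)] On the complex disc $|x|\le1/2$, $\log\chi$ and $\Theta$ are holomorphic, $\log\chi=-\sigma^2x^2/2+O(\sigma^2|x|^3)$, and $\Theta=O(\sigma^2/\tau)$.
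\item[(b)] On $\mathcal U$, $\Lambda\ge\sigma^2\log(1+x^2)/5$ and $|\Theta|\le C(\sigma^2+\Lambda)/\tau$.
\item[(c)] For $0\le k\le4$, $\int_{\mathcal U}|x|^ke^{-\Lambda/4}dx\le C\sigma^{-k-1}$. Moreover $\int_{\mathcal U}\chi\ge1/(C\sigma)$, $\langle x\rangle=O(\sigma^{-2})$ and $\langle x^2\rangle=\sigma^{-2}+O(\sigma^{-3})$.
\end{description}
\end{lemma}

\begin{proof}
Define $d=d(x)$ as below. The last two columns hold for real $x$.
\begin{center}
\begin{tabular}{llll}
\hline
&$d$&$|d|^2$&$|\chi|$\\ \hline
B&$1-a+ae^{iu}$&$1-4V(a)\sin^2(u/2)$&$|d|^n$\\
P&$1$&$1$&$\exp\{-2\sigma^2\sin^2(u/2)\}$\\
NB&$1+a-ae^{iu}$&$1+4V(a)\sin^2(u/2)$&$|d|^{-n}$\\
H&$\cosh u-ia\sinh u$&$1+V(a)\sinh^2u$&$|d|^{-n}$\\ \hline
\end{tabular}
\end{center}
For counts,
$$\mu(x)-a=V(a)(e^{iu}-1)/d,\qquad V(\mu(x))=V(a)e^{iu}/d^2,$$
and in case H, $V(\mu(x))=V(a)/d^2$. On the disc, $|d-1|\le e^{1/2}-1<2/3$. Hence $(\log\chi)''=-\sigma^2V(\mu(x))/V(a)=O(\sigma^2)$, which gives the expansion in (a). The lower bound for $\Lambda$ follows from the table, using $|\sin(u/2)|\ge|u|/\pi$ and concavity of the logarithm. Neither on the disc nor on $\mathcal U$ does $\mu(x)$ meet a branch cut of $\theta$. For counts this would require $e^{\eta+iu}$ to be negative. In case H, $\theta(\kappa'(\zeta))$ is the primitive of $\sec\zeta$ on $|\re\zeta|<\pi/2$.

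To bound $\Theta$ in Range 1, write $\theta_1=\theta(\mu(x))$, $\theta_0=\theta(a)$ and
$$\Delta=\frac{|\mu(x)-a|}{\sqrt{V(a)+c/n}}\le\frac{C\sigma^2}{\sqrt n\,\tau|d|}.$$
In case P, $|\theta_1-\theta_0|\le2\Delta$ because $\re\theta_1\ge0$. In case B,
$$2\Big|\sin\frac{\theta_1+\theta_0}2\Big|\,\Big|\sin\frac{\theta_1-\theta_0}2\Big|=\Delta\sin\theta_0.$$
Since $0\le\re\theta_1\le\pi$, the first sine has modulus at least $(\sin\theta_0)/2$. Also $|z|\le C\log(1+|\sin z|)$ when $|\re z|\le\pi/2$. Thus $|\theta_1-\theta_0|\le C\log(1+\Delta)$. In case NB the same identity holds with $\sinh$. The first factor has modulus at least $\sinh(\theta_0/2)$, $\theta_0$ is bounded, and $|\im\theta_1|\le\pi$, so $|\theta_1-\theta_0|\le C\Delta$.

These bounds give (a). They give (b) in cases P and NB, where $|d|\ge1$ on $\mathcal U$. In case B they give $|\Theta|\le C(\sigma^2/\tau+\Lambda/\sqrt n)$, which suffices because $\tau^2\le2n$.

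In Range 2, case NB has $|V(\mu(x))|\ge2/9\ge2c/n$ on the disc and on $\mathcal U$. Thus in both cases $|\theta'|\le2|V|^{-1/2}$ at $\mu(x)$, so $|\Theta'(x)|\le C\sqrt n/|d|$. On $\mathcal U$ we have $|d|^2\ge(1+x^2)/C$. Integration gives the bounds for $\Theta$ in (a) and (b).

The first claim in (c) follows from (b), noting that $\mathcal U\subset[-2\pi,2\pi]$ unless $\sigma^2\ge n/2$. Together with (a), it gives
$$\int_{\mathcal U}x^k\chi\,dx=\int_{\mathbb R}x^ke^{-\sigma^2x^2/2}dx+O(\sigma^{-k-2})\qquad(k=0,1,2).$$
This proves the lower bound for $\int\chi$ when $\sigma$ is large. When $\sigma$ is bounded we have a count family, and $k=na$ is bounded, after exchanging successes and failures if necessary in case B. Then $\int\chi=2\pi bP_a(X=k)$ is bounded below, because $P_a(X=k)\to e^{-k}k^k/k!$ as $n\to\infty$. The two moment estimates follow.
\end{proof}

By definition, $v_a(t)=e^{it\theta(a)}\varphi(t/\sqrt n)$, where $\varphi(s)=\langle e^{is\Theta}\rangle$. We control $\log\varphi$ through a zero-free disc, a device familiar from central limit theory; see, for example, \cite{MS}.

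\begin{lemma}\label{cum}
There is an absolute $\delta_1>0$ such that $\varphi$ is holomorphic and zero-free for $|s|\le2\delta_1\tau$, and
$$|(\log\varphi)''(s)-\omega^2|\le C(1+|s|)/\tau\qquad(|s|\le\delta_1\tau).$$
\end{lemma}

\begin{proof}
Let $|s|\le2\delta_1\tau$. For small $\delta_1$, Lemma \ref{bounds} gives
\begin{equation}\label{dom}
|s\Theta|\le C\delta_1\sigma^2+\Lambda/2\qquad\text{on }\mathcal U.
\end{equation}
Thus $\varphi$ is holomorphic and $|\varphi|\le e^{C\sigma^2}$.

Near $x=0$, write $\log\chi+is\Theta=\sigma^2H(x)$. Then $H(0)=0$, $H'(0)=O(\delta_1)$, $H''=-1+O(|x|+\delta_1)$ and $H'''=O(1)$. Fix a small absolute $x_0$ so that $|H''+1|\le1/2$ on $|x|\le2x_0$ for all small $\delta_1$. The contraction $x\mapsto x+H'(x)$ has a fixed point $x_*=O(\delta_1)$, and $H(x_*)=O(\delta_1)$.

Deform $[-x_0,x_0]$ into the segment $x_*+[-x_0,x_0]$ and two short connecting segments. On the latter, $\re H\le-x_0^2/4+O(\delta_1)$. By this bound, \eqref{dom} and Lemma \ref{bounds}(b,c), the connecting segments and the rest of $\mathcal U$ contribute $O(e^{-\sigma^2/C})|e^{\sigma^2H(x_*)}|$ for all small $\delta_1$. On the main segment, $\re\{H(x_*+x)-H(x_*)\}\le-x^2/4$. Taylor expansion at $x_*$ therefore gives
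$$\int_{\mathcal U}e^{is\Theta}\chi\,dx=\frac{e^{\sigma^2H(x_*)}}{\sigma}\Big\{\Big(\frac{-2\pi}{H''(x_*)}\Big)^{1/2}+O(\sigma^{-1})\Big\}.$$
This is nonzero for $\sigma\ge\sigma_0$, where $\sigma_0$ is absolute. For $\sigma<\sigma_0$,
$$|\varphi(s)-1|\le C\sigma\int_{\mathcal U}|s\Theta|e^{|s\Theta|-\Lambda}dx\le C\delta_1<1$$
after decreasing $\delta_1$. So $\varphi$ has no zeros. The Borel--Carath\'eodory inequality and Cauchy's estimates now give $|(\log\varphi)'''|\le C\sigma^2/\tau^3\le C/\tau$ on $|s|\le\delta_1\tau$.

It remains to evaluate $(\log\varphi)''(0)=\langle\Theta\rangle^2-\langle\Theta^2\rangle$. Lemma \ref{bounds}(a,b) implies $\omega\le C\sigma/\tau$ and, on $\mathcal U$,
$$|\Theta(x)-i\sigma\omega x|\le Cx^2(\sigma^2+\Lambda)/\tau.$$
By Lemma \ref{bounds}(c), $\langle\Theta\rangle=O(1/\tau)$ and $\langle\Theta^2\rangle=-\omega^2+O(1/\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
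Take $K$ large and $c_0\ge K^2$, so that $\epsilon\le1$. With $t=u\sqrt{n/\epsilon}$,
$$v_a(t)Ee^{ite}=e^{it\theta(a)}\hat\jmath(u)e^{\psi(u)},\qquad\psi(u)=-\frac{1+\epsilon}{2\epsilon}u^2+\log\varphi(u/\sqrt\epsilon).$$
The substitution $x\mapsto-x$ shows that $\psi(-\bar u)=\overline{\psi(u)}$. Since $3/\sqrt\epsilon\le\delta_1\sqrt c\le\delta_1\tau$, Lemma \ref{cum} gives
$$|\psi''(u)+B|\le C\epsilon^{-3/2}/\tau\quad(|u|\le3),\qquad B=1+(1-\omega^2)/\epsilon\ge1.$$
In Range 1, $B\ge1+c/(4\epsilon\tau^2)\ge\sqrt{c/\epsilon}/\tau$, so the bound is at most $CB/K$. In Range 2 it is at most $CK^{-3/2}c^{3/4}n^{-1/2}\le CK^{-3/2}B$. For large $K$, Lemma \ref{pos} shows that $v_a(t)Ee^{ite}$ is a characteristic function. This is also true at the endpoints. Hence $W$ and $Z=[W]$ are well defined.

We next check exactness for counts. Put $w=e^\eta$, so that $P_\mu(X=k)=\nu_kw^k/L(w)^n$, where $L(w)$ is $1+w$, $e^w$ or $(1-w)^{-1}$. Let $t$ be admissible with $|t|\le\sqrt{n/\epsilon}$, which implies $|t|\le n$. Consider
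$$F(w)=L(w)^n\cos t\theta(\mu).$$
In case B this is a polynomial of degree at most $n$. Because the cosine is even, it is entire in case P and holomorphic on the unit disc in case NB. Cauchy's formula on the circle corresponding to the mean $a=k/n$ shows that its $k$th Taylor coefficient is $\nu_k\{v_a(t)+v_a(-t)\}/2$. For $k=0$, and for $k=n$ in case B, this follows by inspecting the constant and leading coefficients. Summing over $k$ gives
$$E_\mu\cos tZ=Ee^{ite}\,\cos t\theta(\mu)=E\cos t(\theta(\mu)+e).$$
For larger admissible $|t|$ both ends vanish. These identities determine the law of $Z$.

In case H, the function $\exp\{it\theta(\kappa'(\zeta))\}\cos^{-n}\zeta$ is holomorphic on $|\re\zeta|<\pi/2$ and decays exponentially in every closed substrip. It is therefore the Laplace transform of its inversion integral, taken along any vertical line in the strip. By \eqref{va}, that integral at $X=na$ is $v_a(t)$ times the density of $X$ at $\eta=0$. Hence $E_\mu v_{\bar y}(t)=e^{it\theta(\mu)}$, and $W\overset{d}{=}\theta(\mu)+e$.

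The efficiency bound follows from $nEe^2=1+13\epsilon$ and the formula for $\theta'$.
\end{proof}

\section{Proof of Theorem \ref{th4}}

The obstruction is a cubic term in the logarithm of a characteristic function, as in the theorem of Marcinkiewicz \cite{Ma}. A nearly efficient model would force the phase of $Ee^{ite}$ to reproduce the skewness of the family at two different means. Constants may now depend on the family and on $I$.

\begin{proof}
Suppose that the theorem fails. Along a sequence $n\to\infty$ there are then exact models with $\eff\ge1-\epsilon$ on $I$, where $1/n\le\epsilon=o(r)$ and $r=n^{-1/3}$. Put $\Omega^2=nEe^2$. We use only that the fold is $1$-Lipschitz, fixes $\theta(I)$, and preserves $\cos tx$ for admissible $t$. After a change of signs we may therefore assume $\theta'>0$.

\medskip\noindent{\bf Step 1: $Z$ is nearly linear.}
Fix a nondegenerate compact interval $I'$ inside the interior of $I$. For $\mu\in I'$, the distance from $\theta(\mu)$ to the ends of $\theta(I)$ is at least $\Omega/C$. By Chebyshev's inequality, the fold is the identity near $\theta(\mu)+e$ except with probability $O(1/n)$. Taking difference quotients gives
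$$\frac n{V(\mu)}\mathrm{Cov}_\mu(Z,\bar y)=\frac d{d\mu}E_\mu Z\ge(1-C/n)\theta'(\mu).$$
Also $E_\mu(Z-\theta)^2\le Ee^2$. Therefore
\begin{equation}\label{lin}
0\le E_\mu\{Z-\theta-\theta'\cdot(\bar y-\mu)\}^2\le\frac{\Omega^2-(1-C/n)V\theta'^2}{n}\le\frac{C\epsilon\Omega^2}{n}.
\end{equation}
In particular, $\theta'=\Omega g'(1+O(\epsilon))$ on $I'$.

The skewness $S=V'/\sqrt V$ is analytic. It is nonconstant, since $\sqrt V$ is affine only for the normal and gamma families \cite{Mo}. Choose nondegenerate compact intervals $I_1,I_2$ inside the interior of $I'$, and $L>0$, such that
\begin{equation}\label{sep}
C^{-1}\le L^3|S(\mu_1)-S(\mu_2)|/12\le\pi\qquad(\mu_1\in I_1,\ \mu_2\in I_2).
\end{equation}
Choose admissible $t_0$ and $t$ with $M\le t_0\Omega\le2M$ and $t\Omega/n^{2/3}\to L$. Here $M\ge1$ is a constant so large that $t_0\theta$ increases by at least $\pi$ across each of $I_1$ and $I_2$. These choices are possible for the periodic fold too, because $\theta(I)$ then has length at most $\pi$, so that $\Omega=O(1)$.

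\medskip\noindent{\bf Step 2: continuation of the scale.}
From now on, regard $\theta$ and $g$ as functions of $\eta$. Write $Ee^{ise}=R_se^{i\alpha_s}$ with $R_s\ge0$, and put $\chi_\eta(v)=E_\eta e^{-iv(X-n\mu)}$. For admissible $s$,
\begin{equation}\label{G}
G_s(\eta):=E_\eta\cos sZ=R_s\cos\{s\theta(\eta)+\alpha_s\}.
\end{equation}
The function $G_s$ is holomorphic in a fixed complex neighborhood of the parameter interval, and
\begin{equation}\label{tilt}
G_s(\eta-iv)\chi_\eta(v)=E_\eta\{e^{-iv(X-n\mu)}\cos sZ\}.
\end{equation}
Hence $|G_s(\eta-iv)|\le e^{Cnv^2}$ for small real $v$. Also $R_s\ge1/2$ when $|s|\Omega\le\sqrt n$.

The function $F=G_{t_0}/R_{t_0}$ has a real zero $\eta_0$ whose mean $\mu_0$ lies in $I_1$. Put $\rho=r\log n$. In the disc $|\zeta-\eta_0|\le4\rho$, the scale continues analytically along paths avoiding the finite set $\{F=\pm1\}$, and \eqref{G} persists. Apply it with $s=t_0\lfloor\sqrt n/(2M)\rfloor$. Since $|\cos z|\ge\sinh|\im z|$, we get
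$$t_0|\im\theta|\le C\sqrt n\rho^2=o(1).$$
Thus $|\im F|\le\sinh(t_0|\im\theta|)=o(1)$ throughout the disc. By the Borel--Carath\'eodory inequality, $F=o(1)$ on $|\zeta-\eta_0|\le2\rho$. On this smaller disc $\theta$ is therefore single valued and holomorphic, with $|\theta(\zeta)-\theta(\eta_0)|\le\Omega$. Define there
$$\psi(\zeta)=t\{\theta(\zeta)-\theta(\eta_0)\}-t\Omega\{g(\zeta)-g(\eta_0)\}.$$
The preceding bound and Step 1 give
\begin{equation}\label{psi}
\psi(\zeta)=O(n^{2/3}),\qquad\psi(\eta)=o(|\eta-\eta_0|/r)\quad\text{for real }\eta.
\end{equation}

\medskip\noindent{\bf Step 3: the scale below the real axis.}
Put $V_0=V(\mu_0)$ and $v=t\Omega/(n\sqrt{V_0})$, which is of exact order $r$. The following estimates are uniform in real $\eta$ with $|\eta-\eta_0|\le\rho$. By \eqref{lin},
$$E_\eta\{tZ-t\theta(\eta)-v(X-n\mu)\}^2\le Cn^{1/3}(\epsilon+\rho^2)=o(1).$$
Since $\chi_\eta(2v)=o(1)$, equations \eqref{G} and \eqref{tilt} yield
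$$R_t\cos\{t\theta(\eta-iv)+\alpha_t\}\chi_\eta(v)=\tfrac12e^{it\theta(\eta)}(1+o(1)).$$
Now $R_t\le1$ and $\chi_\eta(v)=o(1)$, so the cosine tends to infinity in modulus. One of its two exponential terms dominates, and by continuity it is the same one for all $\eta$. Taking continuous logarithms, we obtain
\begin{equation}\label{phase}
\pm\{t\theta(\eta-iv)+\alpha_t\}=t\theta(\eta)+i\log\chi_\eta(v)+B+o(1),
\end{equation}
where $B$ is free of $\eta$ and $\re B\in2\pi\mathbb Z$.

Use $dg/d\eta=\sqrt{\kappa''}$, $nv^3\kappa'''(\eta)=L^3S(\mu_0)+o(1)$ and $\sqrt{V_0\kappa''(\eta)}=\{V_0+\kappa''(\eta)\}/2+O(\rho^2)$. Taylor expansion gives
\begin{align}
i\log\chi_\eta(v)&=-\tfrac i2nv^2\kappa''(\eta)-\tfrac16L^3S(\mu_0)+o(1),\label{t1}\\
t\Omega\{g(\eta-iv)-g(\eta)\}&=-\tfrac i2nv^2\{V_0+\kappa''(\eta)\}-\tfrac14L^3S(\mu_0)+o(1).\label{t2}
\end{align}

\medskip\noindent{\bf Step 4: comparison by Cauchy's theorem.}
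Let $w(\zeta)=(r\sqrt\pi)^{-1}\exp\{-(\zeta-\eta_0)^2/r^2\}$. Consider the rectangle with corners $\eta_0\pm\rho$ and $\eta_0\pm\rho-iv$. On its vertical sides, $w$ is smaller than every power of $1/n$. By \eqref{psi} and Cauchy's theorem, the integrals along its lower side $\Gamma$ satisfy
\begin{equation}\label{cauchy}
\int_\Gamma\psi w\,d\zeta=o(1),\qquad\int_\Gamma\psi\,\frac{\zeta-\eta_0}r\,w\,d\zeta=o(1).
\end{equation}
The moments of $w$ along $\Gamma$ equal those along the real line, up to errors smaller than every power of $1/n$. Since $v/r$ is bounded, the absolute moments of $(\zeta-\eta_0)/r$ against $|w|$ along $\Gamma$ are bounded.

If the sign in \eqref{phase} were negative, \eqref{psi}--\eqref{t2} would give
$$\psi(\zeta)=E_1-2t\Omega\sqrt{V_0}\,(\zeta-\eta_0)+O(\log^2n)\qquad\text{on }\Gamma,$$
with a constant $E_1=O(n^{2/3})$. The second integral in \eqref{cauchy} would then be $-t\Omega\sqrt{V_0}\,r+O(\log^2n)$, which has order $n^{1/3}$. So the sign is positive, and \eqref{phase}--\eqref{t2} give
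$$\psi(\eta-iv)=\psi(\eta)+E_2+o(1),\qquad E_2=B-\alpha_t+\tfrac i2nv^2V_0+\tfrac1{12}L^3S(\mu_0).$$
The first relation in \eqref{cauchy}, together with \eqref{psi}, forces $E_2=o(1)$. Taking real parts,
$$\alpha_t=L^3S(\mu_0)/12+o(1)\pmod{2\pi}.$$
The same argument, with the same $t$, applies at a point of $I_2$. The two conclusions contradict \eqref{sep}.
\end{proof}

\end{document}
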